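# The Efficient Standard Error in Combined Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest standard error that can be guaranteed for a scalar parameter when several data files describe overlapping units, cannot be linked, and depend on one another in an unknown way. The answer is a semiparametric efficiency bound in which Fisher information is replaced by the variance of the convex-order supremum of the sources' scores. No valid standard error converges to less. This holds under every sufficiently noisy true dependence, including independence, and not only in the worst case. We construct estimators that attain the bound in moment-matching and likelihood models. With $J$ sources, they improve on the best variance guaranteed by existing methods by a factor that can approach $J$. Instead of selecting moments, they divide the range of the score among the sources.

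## 1 Introduction

Empirical work often draws on several files at once, such as a survey and a census, or tax records and a consumer panel. The same households may appear in more than one file, and the researcher is rarely told which. Each file delivers its own moments and standard errors, but the correlations across files are missing.

Cocci and Plagborg-Møller (2025) obtain a worst-case standard error from the marginal variances and show that minimizing it amounts to selecting moments. Vohra (2025) extends their approach. Cha, Sasaki and Tan (2026) add the best case and show how partial covariance information narrows the range between the two. These papers study linear combinations of moments through their variances. They leave a more basic question open: what is the smallest standard error that any procedure can validly report from such data? A better use of the files might beat the worst-case bound. It might even approach the best case when the true dependence is benign.

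We answer this question for a researcher who has access to the separate files. The answer is simplest for a scalar parameter about which source $j$ has score $g_j$. Put $e_j(y)=E|g_j-y|-|y|$, so that $\int e_j$ is the Fisher information of source $j$. Then

$$
\max_j\int e_j(y)\,dy\ \le\ \int\max_j e_j(y)\,dy\ \le\ \sum_j\int e_j(y)\,dy. \tag{1}
$$

The left side is the information in the best single source, which is what variance-based methods guarantee. The right side would apply if the sources were known to be independent. We show that the information in combined data is the middle term.

There are three main results. Theorem 3.1 turns the middle term of (1) into an explicit bound $\sigma_*$ for general semiparametric models. Theorem 3.2 shows that $\sigma_*$ is a minimax bound over all estimators, and that a valid standard error cannot converge to less even when the true dependence is favorable. Theorem 3.3 constructs estimators that attain $\sigma_*$ and are valid under every dependence between a unit's records. We also characterize when the bound of Cocci and Plagborg-Møller is efficient, and we solve the moment-matching problem under partial covariance information.

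The closest idea is due to de Oliveira, Ishii and Lin (2026). They study one-shot decisions with finitely many states and signals of unknown correlation. With two states, nature's optimal choice is the Blackwell supremum of the signals, and the agent assigns each comparison of actions to the source that is best at it. The division of the score in Theorem 3.1 is a local counterpart of their decomposition. With more than two states that supremum need not exist (Bertschinger and Rauh, 2014). We can allow infinite-dimensional models because a scalar target has a one-dimensional least favorable direction.

We borrow several other ideas. Kertz and Rösler (1992) establish the lattice structure of the convex order. Minimizing Fisher information to obtain a minimax estimator goes back to Huber (1964). Aronow, Green and Lee (2014) use comonotone couplings to bound standard errors in experiments. Medovikov, Panchenko and Prokhorov (2024) study efficiency at a given unknown copula when records are linked. Our auxiliary contiguity lemma is in the spirit of work on broken samples (Bai and Hsing, 2005; Jiao, Wu and Xu, 2025) and permutation mixtures (Han and Niles-Weed, 2024).

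Section 2 sets up the model, and Section 3 states the main results. Section 4 compares them with variance-based bounds, and Section 5 discusses their scope. The appendix contains the proofs.

## 2 The Framework

There are $n$ units and $J\ge2$ sources. Unit $i$ has a record $X_{ij}$ in source $j$, with values in a standard Borel space. A unit that a source does not cover has a special blank record there, so files may differ in size and overlap in an unknown way. The vectors $(X_{i1},\dots,X_{iJ})$ are i.i.d. with law $\Pi$. We write $P=(P_1,\dots,P_J)$ for the marginals, $\mathcal C(P)$ for the set of their couplings, and $Q=P_1\otimes\cdots\otimes P_J$.

The researcher observes *unlinked files*: each column of the array $(X_{ij})$ is shuffled by an independent uniform permutation. The model restricts only $P$, and the target is a scalar $\varphi(P)$. Standard errors are written without the factor $n^{-1/2}$.

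Let $H$ be the Hilbert space of tuples $g=(g_1,\dots,g_J)$ with $g_j\in L^2(P_j)$ of mean zero and inner product $\langle\psi,g\rangle=\sum_jE[\psi_jg_j]$. We use $\|\cdot\|$ for the $L^2$ norm of a random variable.

**Assumption 1.** There are a linear space $\mathcal T\subset H$ and a nonzero continuous linear functional $\dot\varphi$ on $\mathcal T$ with the following property. Each $g\in\mathcal T$ comes with a path $P^g_t$ in the model, with $P^g_0=P$, whose $j$th component is differentiable in quadratic mean (DQM) at $t=0$ with score $g_j$, and
$$\varphi(P_t^g)=\varphi(P)+t\dot\varphi(g)+o(t).$$

We extend $\dot\varphi$ to the closure $\bar{\mathcal T}$. The set of influence functions is
$$\Psi=\{\psi\in H:\langle\psi,g\rangle=\dot\varphi(g)\text{ for all }g\in\mathcal T\}.$$
An asymptotically linear estimator with influence function $\psi$ has asymptotic variance $\operatorname{Var}_\Pi(\sum_j\psi_j)$. Bounding this by Cauchy–Schwarz and optimizing gives the variance-based benchmark

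$$
\sigma_{CP}=\min_{\psi\in\Psi}\sum_j\|\psi_j\|.
$$

In both examples below, an identified parameter $\theta$ lies in an open subset of $\mathbb R^k$. The target $\varphi(\theta)$ is continuously differentiable with gradient $\lambda\ne0$.

**Example 1 (moment matching).** The model states only that $E[u_j(X_j)]=h_j(\theta)$, where $u_j$ is a vector of functions with finite, nonsingular covariance matrix $\Sigma_{jj}$. The stacked map $h$ is continuously differentiable, and its Jacobian $G$, with blocks $G_j$, has rank $k$. Here $\mathcal T$ consists of all $g$ such that $E[u_jg_j]=G_jd$ for some $d\in\mathbb R^k$ and all $j$, and $\dot\varphi(g)=\lambda'd$. Appendix A.2 gives the paths. The influence functions are $\psi_j=\ell_j'(u_j-h_j(\theta))$ with $G'\ell=\lambda$. Thus $\sigma_{CP}$ is the efficient worst-case standard error of Cocci and Plagborg-Møller when within-source covariances are known. ▲

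**Example 2 (likelihood).** Source $j$ has a positive density $p_{j,\theta}$ that is continuously differentiable in $\theta$, with score $s_{j,\theta}$. The matrix $\sum_jE[s_{j,\theta}s_{j,\theta}']$ is nonsingular. Each $\theta$ has a neighborhood $N$ and envelopes $F_j\ge1+\sup_{\vartheta\in N}|s_{j,\vartheta}|$ with $\int F_j^2\sup_{\vartheta\in N}p_{j,\vartheta}<\infty$. Here $g_j=d's_{j,\theta}$ and $\dot\varphi(g)=\lambda'd$. The paths $\theta+td$ are DQM by van der Vaart (1998, Lemma 7.6). ▲

Fix $\alpha\in(0,1)$ and $z=\Phi^{-1}(1-\alpha/2)$, and let $Z$ be standard normal. An interval $C_n$ computed from the unlinked files is **valid** if, for every $g\in\mathcal T$ and $t\in\mathbb R$,

$$
\liminf_n\ \inf_{\Pi\in\mathcal C(P^g_{t/\sqrt n})}\Pi^n\big\{\varphi(P^g_{t/\sqrt n})\in C_n\big\}\ge1-\alpha. \tag{2}
$$

A coupling is **diffuse** if it has a density with respect to $Q$ that is square integrable and bounded away from zero. Independence is diffuse, as is every full-support law for finitely many categories. The condition rules out, for instance, files that share a continuous variable on which records could be matched. We use it only to describe the true dependence in our lower bounds. Validity never relies on it, except in Section 4.4.

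## 3 The Efficiency Bound

### 3.1 An explicit formula

For $g,\psi\in H$, define

$$
I(g)=\int_{-\infty}^{\infty}\Big(\max_jE|g_j-y|-|y|\Big)dy,\qquad
M(\psi)^2=\int_0^1\Big(\sum_jq_{\psi_j}(v)\Big)^2dv,
$$

where $q_{\psi_j}$ is the quantile function of $\psi_j(X_j)$. By Hoeffding's covariance bound, $M(\psi)^2$ is the largest value of $\operatorname{Var}_\Pi(\sum_j\psi_j)$ over $\mathcal C(P)$. It is attained exactly when the $\psi_j$ are comonotone. The quantity $I(g)$ is the variance of the smallest law that dominates every $g_j$ in the convex order.

**Theorem 3.1.** *Under Assumption 1,*

$$
\sigma_*:=\max_{g\in\bar{\mathcal T}\setminus\{0\}}\frac{\dot\varphi(g)}{\sqrt{I(g)}}=\min_{\psi\in\Psi}M(\psi). \tag{3}
$$

*If $g$ is a maximizer with $\dot\varphi(g)=1$ and $\psi$ is a minimizer, then*
$$\psi_j=\sigma_*^2\,f_j(g_j)$$
*for nondecreasing functions $f_j$ with $\sum_jf_j(y)=y$. Moreover, $f_j$ is constant near every $y$ at which $E|g_j-y|<\max_lE|g_l-y|$.*

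Appendix A.1 gives the proof. The last two statements describe the efficient use of the sources. Each level $y$ of the score goes to a source that maximizes $E|g_j-y|$. One source may supply the center and another the tails. A source with low Fisher information still contributes if it is best at some levels.

### 3.2 No procedure does better

Call $\mathcal L$ a *loss* if it is a bounded, continuous, nonnegative and nondecreasing function of $|x|$.

**Theorem 3.2.** *Suppose that Assumption 1 holds.*

*(a) Let $C_n$ be valid, and let the true coupling $\Pi_\circ\in\mathcal C(P)$ be diffuse. For every $c<2z\sigma_*$,*
$$\liminf_n\Pi_\circ^n\big\{\sqrt n\,\operatorname{length}(C_n)>c\big\}>0.$$
*In particular, if $\hat\varphi\pm z\hat\sigma/\sqrt n$ is valid and $\hat\sigma\to\sigma$ in probability under $\Pi_\circ$, then $\sigma\ge\sigma_*$.*

*(b) For every loss $\mathcal L$ and every estimator $\hat\varphi$, even one that uses linked records,*
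$$
\sup_{g\in\mathcal T}\ \sup_{T\subset\mathbb R\text{ finite}}\ \liminf_n\ \max_{t\in T}\ \sup_{\Pi\in\mathcal C(P^g_{t/\sqrt n})}E_\Pi\,\mathcal L\Big(\sqrt n\big(\hat\varphi-\varphi(P^g_{t/\sqrt n})\big)\Big)\ \ge\ E\mathcal L(\sigma_*Z).
$$

Appendix A.2 gives the proof. Neither part restricts the form of the procedure.

Part (b) is a worst-case statement, while part (a) applies at each diffuse coupling separately. The actual sampling error may be close to the best case of Cha, Sasaki and Tan, but no valid standard error can converge to that value if it lies below $\sigma_*$. For two files, part (a) also covers nondegenerate jointly normal records (Remark A.1).

### 3.3 Implementation

In the two examples, write $P^{(n)}\to P$ if $\theta_n\to\theta$ and, in Example 1, the law of each $u_j$ also converges in the Wasserstein metric $W_2$. This includes the sequences in (2).

**Assumption 2.** There is a pilot estimator of $\theta$ with the following property. Along every sequence $P^{(n)}\to P$, its error on files of size $m_n\to\infty$ is $O_p(m_n^{-1/2})$ whenever each file is a random sample from its own marginal, however the files are related.

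In Example 1, unweighted minimum distance qualifies when $h$ has a continuous inverse. Our estimator has three steps.

1. Take the first $m=\lceil n^{1/3}\rceil$ records of each shuffled file, and compute the pilot $\bar\theta$ from them.

2. Choose functions $b_j$ and a standard error $\hat\sigma$.
   - In Example 1, let $Y_{j1}\le\dots\le Y_{jm}$ be the sorted, demeaned values of $\ell_j'u_j$ on these records. Solve
   $$\hat\sigma^2=\min_{\ell:\,G(\bar\theta)'\ell=\lambda(\bar\theta)}\ \frac1m\sum_{i=1}^m\Big(\sum_jY_{ji}\Big)^2, \tag{4}$$
   and set $b_j=\hat\ell_j'u_j$ for the solution $\hat\ell$ of least norm.
   - In Example 2, round $\bar\theta$ to the grid $m^{-1}\mathbb Z^k$. Let $b$ be a minimizer in (3) at $\bar\theta$, and set $\hat\sigma=\sigma_*(\bar\theta)$.

3. Let $\tilde\theta$ be the pilot from the full files, and let $\mu_j(\vartheta)$ be the mean of $b_j$ that the model implies at $\vartheta$. Set
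$$\hat\varphi=\varphi(\tilde\theta)+\sum_j\Big\{\frac1n\sum_{i=1}^nb_j(X_{ij})-\mu_j(\tilde\theta)\Big\}.$$

Program (4) is convex, because its objective is a maximum of convex quadratics over all ways of matching the records. The subsample protects against nonunique minimizers in (3).

**Theorem 3.3.** *Consider Example 1 or 2 under Assumption 2. Along every sequence $P^{(n)}\to P$ and every sequence of couplings $\Pi_n\in\mathcal C(P^{(n)})$:*

- *$\hat\sigma\to\sigma_*$ in probability;*
- *the interval $\hat\varphi\pm z\hat\sigma/\sqrt n$ has asymptotic coverage at least $1-\alpha$;*
- *$\limsup_nE\mathcal L\big(\sqrt n(\hat\varphi-\varphi(\theta_n))\big)\le E\mathcal L(\sigma_*Z)$ for every loss.*

Appendix A.3 gives the proof. Both parts of Theorem 3.2 are therefore sharp. In particular, linking the records does not improve the worst-case risk.

## 4 Comparison with Variance-Based Bounds

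The three propositions of this section are proved in Appendices A.4 and A.5.

### 4.1 When the variance-based bound is efficient

**Proposition 4.1.** *Under Assumption 1, $\sigma_{CP}/\sqrt J\le\sigma_*\le\sigma_{CP}$. Equality $\sigma_*=\sigma_{CP}$ holds if and only if some maximizer of $\dot\varphi(g)/\max_j\|g_j\|$ over $\bar{\mathcal T}\setminus\{0\}$ has one component that dominates all the others in the convex order.*

For a scalar likelihood parameter, using only the best source is thus efficient exactly when its score dominates the others in the convex order. If two sources are equally informative, discarding one is inefficient unless their scores have the same distribution.

### 4.2 Illustrations

*A continuous and a binary measurement.* Let $X_1\sim N(\theta,1)$, and let $X_2\in\{-1,1\}$ have mean $\theta$. At $\theta=0$ the scores are $X_1$ and $X_2$, and $\sigma_{CP}^2=1$. Let $y_0\approx0.727$ solve $E|Z-y_0|=1$. The binary source is best for $|y|<y_0$ and the normal source is best elsewhere. The efficient influence function is proportional to

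$$
y_0X_2+\operatorname{sign}(X_1)\,(|X_1|-y_0)_+,
$$

and $\sigma_*^2=1/\{y_0+2\Phi(-y_0)\}\approx0.837$. If only the two means are modeled, as in Example 1, the bound is $(1+\sqrt{2/\pi})/2\approx0.899$.

*The factor $J$.* In Example 1, let $u_j=X_j$ and $h_j(\theta)=\varphi(\theta)=\theta$, and fix $r\in(0,1)$. Let $X_j-\theta$ equal $\pm r^{-j}$ with probability $r^{2j}/2$ each, and zero otherwise. This mimics samples that are equally precise but very different in size.

Every source has unit variance, so $\sigma_{CP}^2=1$, and moment selection keeps a single source. The comonotone correlations are $r^{|j-l|}$, so $M^2=\sum_{j,l}|\ell_j||\ell_l|r^{|j-l|}$. Subject to $\sum_j\ell_j=1$, this is minimized by $\ell\propto(1,1-r,\dots,1-r,1)$, and

$$
\sigma_*^2=\frac{1+r}{2+(J-2)(1-r)}.
$$

All sources are used. As $r\to0$, the bound tends to $1/J$, the variance under known independence. The constant $\sqrt J$ in Proposition 4.1 is therefore sharp.

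### 4.3 Dependence across units

The gain over $\sigma_{CP}$ relies on independence across units. To weaken that assumption, let a unit be a block of $w$ independent records from each source, and allow arbitrary couplings of the blocks. Theorem 3.2 applies to this model. Normalized by the number of records, its bound is

$$
\sigma_{*,w}=\max_{g\in\bar{\mathcal T}\setminus\{0\}}\frac{\dot\varphi(g)}{\sqrt{I(g^{(w)})}},\qquad g^{(w)}_j=w^{-1/2}\sum_{a=1}^wg_j(X_{aj}).
$$

**Proposition 4.2.** *Under Assumption 1, $\sigma_{*,w}\le\sigma_{CP}$ for every $w$, and $\sigma_{*,w}\to\sigma_{CP}$ as $w\to\infty$.*

Hence, when cross-source dependence may extend over blocks of any length, the standard error of Cocci and Plagborg-Møller is efficient among all procedures, including those that use the full files.

### 4.4 Partial covariance information

In Example 1, let $\mathcal S$ be the set of covariance matrices of $u=(u_1',\dots,u_J')'$ under the couplings in $\mathcal C(P)$. We identify each matrix with its off-diagonal blocks. Suppose that the researcher knows these blocks to lie in a closed convex set $B$. This covers known entries, sign restrictions and magnitude restrictions. Define

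$$
\sigma_B^2=\min_{\ell:\,G'\ell=\lambda}\ \max_{\Sigma\in\mathcal S\cap B}\ell'\Sigma\ell .
$$

The worst-case semidefinite program is the relaxation that replaces $\mathcal S$ by all positive semidefinite matrices with the given diagonal blocks.

Now require coverage only along sequences of couplings whose cross-covariances approach $B$. Replace the objective in (4) by the maximum of $\ell'\Sigma\ell$ over couplings of the subsamples' empirical distributions that satisfy the restriction.

**Proposition 4.3.** *In Example 1 under Assumption 2, suppose that the true coupling is diffuse and satisfies the restriction. With these changes, Theorem 3.2(a) and Theorem 3.3 hold with $\sigma_B$ in place of $\sigma_*$.*

## 5 Summary and Discussion

For unlinked files on independent units, $\sigma_*$ is the smallest standard error that can be guaranteed. It depends on the shapes of the marginal distributions as well as their variances. In moment matching it is computed by sorting and convex optimization.

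The results have limits. The estimator needs the distribution of the moment functions within each file, so published standard errors are not enough. The lower bounds hold in any model satisfying Assumption 1, but we prove attainment only for the two examples. Finally, Theorem 3.2(a) rules out intervals that are shorter with probability tending to one. It does not rule out an interval whose length remains random in the limit and is shorter on average.

# Appendix

## A Proofs

### A.1 Proof of Theorem 3.1

Every mean-zero, square-integrable $Y$ satisfies

$$
\int(E|Y-y|-|y|)\,dy=EY^2, \tag{5}
$$

because the integrand is $2E(Y-y)_+$ for $y\ge0$ and $2E(y-Y)_+$ for $y\le0$. Consequently,

$$
\max_j\|g_j\|^2\le I(g)\le\sum_j\|g_j\|^2. \tag{6}
$$

**Lemma A.1.**

*(i) $I(g)$ is the minimum of $ES^2$ over joint laws of $(X,S)$ with $X_j\sim P_j$ and $E[S\mid X_j]=g_j$ for all $j$. There is a minimizer with $E|S-y|=\max_jE|g_j-y|$ for all $y$.*

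*(ii) $\sqrt I$ is an equivalent norm on $H$, and its dual norm is $M$.*

*(iii) $\sqrt I$ and $M$ depend only on the laws of the components and are Lipschitz in these laws for $W_2$.*

*Proof.* (i) The function $U(y)=\max_jE|g_j-y|$ is convex, and $U(y)-|y|\to0$ as $|y|\to\infty$. Thus $U(y)=E|S-y|$, where $S$ has the mean-zero law $U''/2$. By (5), $ES^2=I(g)$.

Since $E|g_j-y|\le E|S-y|$ for all $y$ and the means agree, $g_j$ is dominated by $S$ in the convex order. By Strassen (1965), this is equivalent to the existence of a coupling with $E[S\mid g_j]=g_j$. Draw $X_j$ given $g_j$ independently of $S$, and then make the $X_j$ conditionally independent given $S$. This gives $E[S\mid X_j]=g_j$ for all $j$.

Conversely, any feasible $S'$ satisfies $E|S'-y|\ge U(y)$ by Jensen's inequality. So $ES'^2\ge I(g)$ by (5).

(ii) The functional $I$ is convex, even and homogeneous of degree two. With (6), this makes $\sqrt I$ an equivalent norm. For the minimizer in (i),

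$$
\langle\psi,g\rangle=E\Big[S\sum_j\psi_j\Big]\le\|S\|\,\Big\|\sum_j\psi_j\Big\|\le\sqrt{I(g)}\,M(\psi). \tag{7}
$$

Given $\psi$, take a coupling under which the $\psi_j$ are comonotone, and put $S'=\sum_j\psi_j$ and $g_j=E[S'\mid X_j]$. Then $\langle\psi,g\rangle=M(\psi)^2$, and $I(g)\le M(\psi)^2$ by (i). So $M$ is the dual norm.

(iii) Represent each law by its quantile function on $(0,1)$. The $L^2$ distance between quantile functions is $W_2$. Now use the triangle inequality and (6). ∎

The maximum in (3) is the norm of $\dot\varphi$ on $(\bar{\mathcal T},\sqrt I)$. It is attained because the unit ball is weakly compact. The set $\Psi$ consists of the continuous extensions of $\dot\varphi$ to $H$. The Hahn–Banach theorem and Lemma A.1(ii) therefore give (3), with the minimum attained.

Let $g$ and $\psi$ be optimal, with $\dot\varphi(g)=1$. Both ends of (7) then equal one. The first equality gives $\sum_j\psi_j=\sigma_*^2S$.

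The second equality shows that every pairwise covariance is maximal. Each pair is therefore comonotone, and the support of $(\psi_1,\dots,\psi_J)$ is totally ordered. On that support, each coordinate is a nondecreasing 1-Lipschitz function of the sum. Interpolate linearly across gaps and extend with slope $1/J$. We obtain $\psi_j=\sigma_*^2f_j(S)$, with each $f_j$ nondecreasing and 1-Lipschitz and with $\sum_jf_j(y)=y$.

Because $\psi_j$ is a function of $X_j$, the conditional law of $S$ given $X_j$ is concentrated on a level set of $f_j$. That level set is a closed interval, so it also contains $g_j=E[S\mid X_j]$. Hence $\psi_j=\sigma_*^2f_j(g_j)$.

Finally, suppose that $f_j$ is not constant near $y$. Then every level set of $f_j$ lies in $(-\infty,y]$ or in $[y,\infty)$. It follows that $E[|S-y|\mid X_j]=|g_j-y|$, and so $E|g_j-y|=U(y)$. ∎

### A.2 Proof of Theorem 3.2

We need three lemmas. The first makes the least favorable coupling diffuse at little cost.

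**Lemma A.2.** *For $g\in H$ and $\eta>0$, there are a diffuse $\Pi\in\mathcal C(P)$ and $S\in L^2(\Pi)$ with $E[S\mid X_j]=g_j$ for all $j$ and $ES^2\le I(g)+\eta$.*

*Proof.* Let $(X,S^*)$ be the minimizer in Lemma A.1. Choose a finite-valued function $W$ of $S^*$ such that $\tilde S=E[S^*\mid W]$ satisfies $\|\tilde S-S^*\|\le\delta$. Put $\tilde g_j=E[\tilde S\mid X_j]$, so that $\|\tilde g_j-g_j\|\le\delta$. Define a new law with two branches.

- With probability $1-\epsilon$, draw $W$, draw the $X_j$ independently from their conditional laws given $W$, and set $S'=\tilde S/(1-\epsilon)$.
- With probability $\epsilon$, draw $X\sim Q$ and set $S'=\epsilon^{-1}\sum_j(g_j-\tilde g_j)(X_j)$.

In both branches $X_j\sim P_j$. Hence $E[S'\mid X_j]=\tilde g_j+(g_j-\tilde g_j)=g_j$, and
$$ES'^2\le \frac{I(g)}{1-\epsilon}+\frac{J\delta^2}{\epsilon}.$$
The density of $X$ with respect to $Q$ is at least $\epsilon$, and it is bounded because $W$ takes finitely many values. Take $S=E[S'\mid X]$, and choose first $\epsilon$ and then $\delta$ small. ∎

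The second lemma turns such an $S$ into the score of a path of couplings.

**Lemma A.3.** *Let $\Pi\in\mathcal C(P)$ be diffuse, and let $S\in L^2(\Pi)$ satisfy $g:=(E[S\mid X_j])_j\in\mathcal T$. There is a path $\Pi_t\ll\Pi$ through $\Pi$ that is DQM at zero with score $S$ and lies within $o(t^2)$ of $\mathcal C(P^g_t)$ in total variation.*

*Proof.* Let $\pi\ge\epsilon$ be the density of $\Pi$. Let $r_{j,t}$ be the density of the absolutely continuous part of $P^g_{j,t}$ with respect to $P_j$. By DQM, the singular part has mass $o(t^2)$, and $\xi_{j,t}=(\sqrt{r_{j,t}}-1)/t\to g_j/2$ in $L^2(P_j)$.

On $D_{j,t}=\{|r_{j,t}-1|>\epsilon/(8J)\}$ we have $1+r_{j,t}\le Ct^2\xi_{j,t}^2$ for a constant $C$. By uniform integrability, $\int_{D_{j,t}}(1+r_{j,t})\,dP_j=o(t^2)$.

Let $\rho_{j,t}$ be $(r_{j,t}-1)1_{D_{j,t}^c}$ minus its mean, which is $o(t^2)$. Then $(1+\rho_{j,t})P_j$ is within $o(t^2)$ of $P^g_{j,t}$ in total variation. Since $r_{j,t}-1=t\xi_{j,t}(\sqrt{r_{j,t}}+1)$, we also have $\rho_{j,t}/t\to g_j$ in $L^2$.

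Let $S_t$ be $S$ truncated at $\pm|t|^{-1/2}$ and centered, and let $g_{j,t}=E[S_t\mid X_j]$. Define

$$
\frac{d\Pi_t}{d\Pi}=1+tS_t+\frac1\pi\sum_j(\rho_{j,t}-tg_{j,t})(x_j). \tag{8}
$$

For small $t$ this lies in $[1/2,3/2]$, and the $j$th marginal of $\Pi_t$ is $(1+\rho_{j,t})P_j$. The squared $L^2(\Pi)$ norm of the last term in (8) is at most $\epsilon^{-1}\sum_j\|\rho_{j,t}-tg_{j,t}\|^2=o(t^2)$. Thus $(d\Pi_t/d\Pi-1)/t\to S$ in $L^2(\Pi)$, which gives DQM.

To reach $\mathcal C(P_t^g)$, move each coordinate by a maximal coupling of $(1+\rho_{j,t})P_j$ and $P^g_{j,t}$. This changes $X$ with probability $o(t^2)$. ∎

*The paths in Example 1.* By truncating $u_j$, centering and applying a linear transformation, choose bounded mean-zero vectors $v_j$ with $E[u_jv_j']$ equal to the identity. For $g\in\mathcal T$ with direction $d$, let $\bar g_{j,t}$ be $g_j$ truncated at $\pm|t|^{-1/2}$ and centered. Put

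$$
r_{j,t}=1+t\bar g_{j,t}+v_j'\big\{h_j(\theta+td)-h_j(\theta)-tE[u_j\bar g_{j,t}]\big\}.
$$

The term in braces is $o(t)$. This path has score $g_j$ and gives $u_j$ the mean $h_j(\theta+td)$. Since $r_{j,t}\to1$ uniformly, the path (8) then lies exactly in $\mathcal C(P_t^g)$, and its density tends to one uniformly.

The third lemma transfers statements from one diffuse coupling to another. Call a function of the array $(X_{ij})$ *invariant* if it is unchanged by separate permutations of the columns. The conditional probability, given the array, of any event determined by the unlinked files is invariant.

**Lemma A.4.** *For diffuse $\Pi,\Pi'\in\mathcal C(P)$, there is $\gamma>0$ such that $E_{\Pi'}\chi\le4(E_\Pi\chi)^\gamma$ for all $n$ and all invariant $\chi$ with values in $[0,1]$.*

*Proof.* *Step 1.* Let $\Delta\in L^2(Q)$ have zero conditional mean given each coordinate, and suppose that $\|\Delta\|\le c_J:=(2e)^{-1}2^{-J/2}$. Let $\mathsf A$ denote averaging over the column permutations. It is an orthogonal projection in $L^2(Q^n)$. We claim that, for all $n$,

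$$
\Big\|\mathsf A\prod_{i=1}^n(1+\Delta(X_i))\Big\|\le2. \tag{9}
$$

Write the Hoeffding decomposition $\Delta=\sum_{|A|\ge2}\Delta_A$. Here $\Delta_A$ depends on the coordinates in $A\subset\{1,\dots,J\}$ and integrates to zero in each of them. By orthogonality, $\sum_A\|\Delta_A\|\le2^{J/2}\|\Delta\|$.

Expand the product in (9) into terms $T=\prod_{i\in K}\Delta_{A_i}(X_i)$, where $K$ is a set of $a$ rows. Such a term involves $a_j\le a$ entries of column $j$, and $\sum_ja_j\ge2a$. A permuted copy of $T$ is orthogonal to $T$ unless it involves the same entries in every column. Therefore, for $a\ge1$,

$$
\|\mathsf AT\|^2\le\|T\|^2\prod_j\binom n{a_j}^{-1}\le\|T\|^2(a/n)^{2a},
$$

where we used $\binom n{a_j}\ge(n/a)^{a_j}$. Since $\binom na(a/n)^a\le e^a$, the left side of (9) is at most $\sum_{a\ge0}(e2^{J/2}\|\Delta\|)^a\le2$.

*Step 2.* Suppose that $\Pi=R+\epsilon Q$ with $R\ge0$, and that $\Pi'=R+\epsilon(1+\Delta)Q$ with $\Delta$ as in Step 1. The function $1+\Delta$ need not be positive. Expanding the product measure gives

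$$
E_{\Pi'}\chi=\sum_K\epsilon^{|K|}\int\Big[\int\chi\prod_{i\in K}(1+\Delta(x_i))\,dQ^K\Big]dR^{K^c}.
$$

With the other rows fixed, $\chi$ is invariant under column permutations of the rows in $K$. By (9) and Cauchy–Schwarz, the bracket is at most $2(\int\chi\,dQ^K)^{1/2}$. The measures $\epsilon^{|K|}R^{K^c}$ have total mass one. Jensen's inequality then gives $E_{\Pi'}\chi\le2(E_\Pi\chi)^{1/2}$.

*Step 3.* In general, every density on the segment from $\Pi$ to $\Pi'$ is bounded below by a common $\epsilon>0$. Divide the segment into $\nu$ steps of $L^2(Q)$ length at most $\epsilon c_J$, and apply Step 2 to each. This proves the lemma with $\gamma=2^{-\nu}$. ∎

**Proof of the theorem.** Fix $0<\sigma<\sigma_*$. By continuity, there is $g\in\mathcal T$ with $\dot\varphi(g)=1$ and $I(g)<\sigma^{-2}$. Lemmas A.2 and A.3 give a path $\Pi_t$ through a diffuse $\Pi$ with Fisher information $\kappa^2=ES^2\in(0,\sigma^{-2})$.

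For each fixed $t$, the law $\Pi^n_{t/\sqrt n}$ is within $o(1)$ in total variation of the $n$-fold product of a coupling of $P^g_{t/\sqrt n}$. The likelihood ratios $\Lambda_{n,t}=d\Pi^n_{t/\sqrt n}/d\Pi^n$ converge jointly in law to $\exp(t\kappa Z-t^2\kappa^2/2)$ (van der Vaart, 1998, Theorem 7.2). They and their limits have mean one, so they are uniformly integrable.

(b) In a DQM family with information $\kappa^2$, the local asymptotic minimax risk for a target with derivative one is at least $E\mathcal L(Z/\kappa)$ (van der Vaart, 1998, Theorem 8.11). This is at least $E\mathcal L(\sigma Z)$. The total variation error does not affect bounded losses. Let $\sigma\uparrow\sigma_*$.

(a) Suppose that $\Pi_\circ^n\{\sqrt n\operatorname{length}(C_n)>c\}\to0$ along a subsequence. By Lemma A.4, the same holds under $\Pi^n$. By uniform integrability, it holds under each $\Pi^n_{t/\sqrt n}$.

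Fix $c'>c$ with $c'>0$, and put $t_a=ac'$ for $a=1,\dots,K$. Let $E_a$ be the event that $C_n$ contains $\varphi(P^g_{t_a/\sqrt n})$ and has length at most $c/\sqrt n$. These events are disjoint for large $n$. Validity gives, along the subsequence,

$$
K(1-\alpha)\le\liminf_n\sum_{a}\Pi^n_{t_a/\sqrt n}(E_a)\le\lim_nE_\Pi\max_a\Lambda_{n,t_a}=1+(K-1)\{2\Phi(\kappa c'/2)-1\}.
$$

The last expression is the integral of the maximum of $K$ unit-variance normal densities whose means are $\kappa c'$ apart. Letting $K\to\infty$ gives $c'\ge2z/\kappa\ge2z\sigma$. Letting $c'\downarrow c$ and $\sigma\uparrow\sigma_*$ gives $c\ge2z\sigma_*$, as required. ∎

**Remark A.1.** For $J=2$, part (a) also holds whenever $\Pi_\circ$ has a density in $L^2(Q)$ and maximal correlation below one. By Lemma A.4, it suffices to show that $Q^n$ is contiguous to $\Pi_\circ^n$ on invariant events.

Let $\tau_a<1$ be the nontrivial singular values of the density, and let $L_n$ be the likelihood ratio of the unlinked files. Then $E_QL_n^2\to\prod_a(1-\tau_a^2)^{-1}$ (Bai and Hsing, 2005; Jiao, Wu and Xu, 2025, Corollary 1). This limit equals $E\Lambda^2$, where $\Lambda$ is the likelihood ratio of independent normal pairs with correlations $\tau_a$ against uncorrelated pairs. By Kakutani's theorem, $\Lambda>0$.

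Let $F$ be a bounded continuous function of finitely many such pairs, and let $F_n$ be $F$ evaluated at the normalized sums of the singular functions. The central limit theorem under both laws gives $E_Q(L_n-F_n)^2\to E(\Lambda-F)^2$, which can be made arbitrarily small. Hence $L_n$ converges in law to $\Lambda$, and Le Cam's first lemma gives the contiguity.

### A.3 Proof of Theorem 3.3

Let $M_n(b)^2$ be the largest variance of $\sum_jb_j$ over $\mathcal C(P^{(n)})$. We first verify three facts.

- **(F1)** With probability tending to one, $|b_j|\le CF_j$, where $C$ is a constant and $F_j^2$ is uniformly integrable under $P_j^{(n)}$.
- **(F2)** Both $\hat\sigma$ and $M_n(b)$ converge in probability to $\sigma_*$.
- **(F3)** For every $\delta_n\to0$, $\sup_{|\vartheta-\theta|\le\delta_n}|\lambda(\vartheta)-\sum_j\nabla\mu_j(\vartheta)|\to0$ in probability.

*Example 1.* Take $F_j=1+|u_j|$. The subsample distribution of $u_j$ converges in $W_2$, in probability, to its law under $P_j$. By Lemma A.1(iii), the square root of the objective in (4) converges to $M$, uniformly over $|\ell|=1$. Both functions are positively homogeneous, and $M^2\ge\sum_j\ell_j'\Sigma_{jj}\ell_j$.

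The constraint sets converge because $G$ has full rank. Hence $\hat\ell$ stays in a fixed bounded set with probability tending to one, and $\hat\sigma\to\sigma_*$. The same uniform convergence holds for $M_n$. This proves (F1) and (F2). Fact (F3) follows from $\sum_j\nabla\mu_j(\vartheta)=G(\vartheta)'\hat\ell$ and the constraint in (4).

*Example 2.* By dominated convergence, the law of $s_{j,\vartheta}$ under $p_{j,\vartheta}$ is $W_2$-continuous in $\vartheta$. Lemma A.1(iii), (6) and nonsingularity show that $\sigma_*(\vartheta)$ is continuous. They also show that the maximizing directions $d$ with $\lambda'd=1$ are locally bounded.

In Theorem 3.1, $f_j$ is 1-Lipschitz and $Ef_j(g_j)=0$. Thus $|b_j|\le\sigma_*^2(|g_j|+E|g_j|)$, with all quantities evaluated at $\bar\theta$. This gives (F1).

By maximal coupling, the squared $W_2$ distance between the laws of $b_j$ under $\theta_n$ and $\bar\theta$ is at most $2C^2\int F_j^2|p_{j,\theta_n}-p_{j,\bar\theta}|$. This tends to zero, which gives (F2).

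Finally, $\nabla\mu_j(\vartheta)=\int b_js_{j,\vartheta}p_{j,\vartheta}$, and these gradients sum to $\lambda(\bar\theta)$ at $\vartheta=\bar\theta$. As $\vartheta\to\theta$, we have $\int F_j|s_{j,\vartheta}p_{j,\vartheta}-s_{j,\theta}p_{j,\theta}|\to0$. This gives (F3).

*Conclusion.* By (F3), Assumption 2 and the mean value theorem,

$$
\sqrt n\big(\hat\varphi-\varphi(\theta_n)\big)=\frac1{\sqrt n}\sum_{i=1}^n\sum_j\{b_j(X_{ij})-\mu_j(\theta_n)\}+o_p(1).
$$

Let $A$ be the set of units with a record in the subsample. It depends only on the shuffles, and $|A|\le Jm$. By (F1), these units contribute $O_p(m/\sqrt n)=o_p(1)$.

Condition on the shuffles and on all records of the units in $A$. The functions $b_j$ are then fixed, and the remaining units are i.i.d. with law $\Pi_n$. Fact (F1) gives the Lindeberg condition under any coupling. The conditional law of the remaining sum is therefore within $o_p(1)$, in the bounded Lipschitz metric, of $N(0,v_n)$, where $v_n\le M_n(b)^2=\sigma_*^2+o_p(1)$.

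This proves the risk bound. Coverage follows by approximating the indicator of $\{|x|>z\sigma_*\}$ from above by losses and using $\hat\sigma\to\sigma_*>0$. ∎

### A.4 Proofs of Propositions 4.1 and 4.2

The dual of the norm $\max_j\|g_j\|$ is $\sum_j\|\psi_j\|$. The Hahn–Banach theorem therefore gives

$$
\sigma_{CP}=\max_{g\in\bar{\mathcal T}\setminus\{0\}}\frac{\dot\varphi(g)}{\max_j\|g_j\|}. \tag{10}
$$

The inequalities in Proposition 4.1 follow from (3), (6) and (10). Equality holds exactly when some maximizer in (10) has $I(g)=\|g_j\|^2$ for some $j$. By (5), this says that the continuous nonnegative function $U(y)-E|g_j-y|$ integrates to zero. Equivalently, $g_j$ dominates every other component in the convex order.

For Proposition 4.2, inequality (6) gives $\sigma_{*,w}\le\sigma_{CP}$. Let $g$ be a maximizer in (10). By the central limit theorem, $g_j^{(w)}$ converges in $W_2$ to $N(0,\|g_j\|^2)$. Centered normal laws are ordered by their variances in the convex order. Lemma A.1(iii) then gives $I(g^{(w)})\to\max_j\|g_j\|^2$, so $\liminf_w\sigma_{*,w}\ge\sigma_{CP}$. ∎

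### A.5 Proof of Proposition 4.3

*The set $\mathcal S$.* It is convex. It is compact because the couplings of the laws of the $u_j$ are weakly compact and have uniformly integrable cross-products. Attaching an optimal $W_2$ coupling to each coordinate shows that $\mathcal S$ is Hausdorff continuous in those laws.

The true covariance matrix $\Sigma_\circ$ is positive definite, since $\Pi_\circ\ge\epsilon Q$. It is also interior to $\mathcal S$. Indeed, with the functions $v_j$ of Appendix A.2, adding $\sum_{j<l}v_j'C_{jl}v_l$ to the density changes the $(j,l)$ block by any small matrix $C_{jl}$ and preserves the marginals.

Every interior point of $\mathcal S$ comes from a diffuse coupling. To see this, take any coupling and a finite partition of each record space. Keep the joint cell probabilities, draw the coordinates independently within cells, and mix in a small amount of $Q$. The result is diffuse, and its covariance approaches the original one as the partitions are refined and the weight on $Q$ vanishes. The covariances of diffuse couplings thus form a dense convex subset of $\mathcal S$, which must contain the interior.

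*Lower bound.* Let $V(\Sigma)=\inf_{G'\ell=\lambda}\ell'\Sigma\ell$. This function is concave and nonnegative. By the minimax theorem, $V(\Sigma^*)=\sigma_B^2$ for some $\Sigma^*\in\mathcal S\cap B$.

For $\eta\in(0,1)$, the matrix $\Sigma=(1-\eta)\Sigma^*+\eta\Sigma_\circ$ is positive definite, lies in $B$, and is interior to $\mathcal S$. It satisfies
$$V(\Sigma)=\lambda'(G'\Sigma^{-1}G)^{-1}\lambda\ge(1-\eta)\sigma_B^2.$$
Choose a diffuse $\Pi$ with this covariance, and put

$$
d=\frac{(G'\Sigma^{-1}G)^{-1}\lambda}{V(\Sigma)},\qquad S=d'G'\Sigma^{-1}(u-h(\theta)).
$$

Then $E[uS]=Gd$, $\lambda'd=1$ and $ES^2=1/V(\Sigma)$. So $g=(E[S\mid X_j])_j$ belongs to $\mathcal T$ and has $\dot\varphi(g)=1$.

The path (8) consists of exact couplings whose densities with respect to $\Pi$ tend to one uniformly. Their cross-covariances therefore approach $B$, and coverage is required along the path. The proof of Theorem 3.2(a) applies with $\kappa^2=1/V(\Sigma)$. Let $\eta\downarrow0$.

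*Attainment.* Let $\hat{\mathcal S}$ be the subsample analogue of $\mathcal S$. It converges to $\mathcal S$ in Hausdorff distance, in probability. Each point of $\mathcal S\cap B$ is a limit of points of $B$ that are interior to $\mathcal S$, obtained by mixing with $\Sigma_\circ$. By convexity, each such interior point lies in $\hat{\mathcal S}$ with probability tending to one. Conversely, every limit point of $\hat{\mathcal S}\cap B$ lies in $\mathcal S\cap B$. Hence $\hat{\mathcal S}\cap B\to\mathcal S\cap B$.

The modified objective therefore converges uniformly over $|\ell|=1$, and its limit is at least $\ell'\Sigma_\circ\ell$. As in Appendix A.3, $\hat\ell$ is bounded and $\hat\sigma\to\sigma_B$. Along an admissible sequence, every limit point of $\operatorname{Var}_{\Pi_n}(u)$ lies in $\mathcal S\cap B$. Thus $v_n\le\sigma_B^2+o_p(1)$, and the conclusion of Appendix A.3 applies with $\sigma_B$ in place of $\sigma_*$. ∎
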